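# Decoupling of a Gaussian-Input MIMO-CDMA Channel under Signature-Dependent Precoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the uplink of a MIMO-CDMA channel with Gaussian inputs in which the channel matrices, including linear precoders, may be chosen after all spreading sequences are known. The number $N$ of receive antennas is unrestricted. We ask whether the users can then defeat the decoupling formula of Takeuchi and Tanaka. The main result is that, in multiplexing gain, they essentially cannot. For spreading factor $L$, $K=O(L)$ users and independent atomless chips, the gain is almost surely within $O(LN\ln\ln L/\ln L)$ of the predicted value, simultaneously for all $N$ and all channel matrices. The proof specializes the spreading sequences to sparse ones. For sparse random spreading, bounded load and bounded channel matrices, the formula also holds at every SNR with an error $o(LN)$ in probability, uniformly in the same sense. A loss of order $N\sqrt L$ does occur when $K\ge L+\sqrt L$. The formula can fail by a constant factor for harmonic sequences and for $K\ge L^2$.

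## I. Introduction

Large code-division multiple access (CDMA) systems with random spreading are described by a single-user channel and a fixed-point equation for its noise level [1]. Multiple-input multiple-output (MIMO) versions with Gaussian inputs were studied by Mantravadi et al. [2]. Takeuchi and Tanaka [3] used the replica method to obtain a formula for arbitrary inputs, in which the noise level is an $N\times N$ matrix; see also [4]. They take the many-user limit before the many-antenna limit and remark that the order matters. For one antenna, replica formulas have since been proved [5], [6].

These works assume that the channel is independent of the spreading sequences. With short spreading codes, however, a precoder may depend on every signature in the system. The channel matrices then have up to $KN^2$ free parameters, against only $KL$ random chips. With many antennas, the users might therefore align their signals, in the spirit of [7], and occupy far fewer dimensions than the formula predicts.

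Known converse results do not exclude this. Dimension counting [8] treats generic unstructured channel matrices, whereas here a chip acts in the same way on all antennas. Li and Özgür [9] treat diagonal interference channels. Naderializadeh et al. [10] determine the rank of randomly scaled matrices, but the matrices are fixed before the scalings are drawn. We know of no bound for signature-dependent channels that is uniform in $N$. The purpose of this paper is to give one.

For Gaussian inputs we prove two results.

- For sparse random spreading, bounded load and bounded channel matrices, the formula of [3] is asymptotically exact at every SNR, uniformly over $N$ and the channels (Theorem 1).
- For generic spreading, which includes Gaussian chips, the normalized multiplexing gain is asymptotically exact in the same uniform sense whenever $K\le L^{1+o(1)}$ (Theorem 2).

In these two settings the first level of the hierarchy in [3] does not require the many-user limit to be taken first.

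Several ideas are borrowed. Sparse spreading was used as a proof device by Montanari and Tse [11]. Bounding a rank by scaling and a Frobenius norm follows work on design matrices [12]. The balancing of stable subspaces is an instance of the Kempf–Ness theorem [13]. Excluding exceptional solutions at a generic point by degenerating that point is the method of Brill–Noether theory [14].

## II. Model

Following [3], the received vector in chip $l$ is
$$
y_l=\sum_{k=1}^K s_l^kH^kx^k+z_l\in\mathbb C^N,\qquad l=1,\dots,L. \tag{1}
$$
The vectors $x^k\sim\mathcal{CN}(0,I_{M_k})$ and $z_l\sim\mathcal{CN}(0,\sigma^2I_N)$ are independent. The matrix $H^k$ is the product of the fading matrix and the precoder of user $k$, and is known to the receiver. We write $S=(s_l^k)$, denote its columns by $s^k$, and put $\beta=K/L$ and $\bar\beta=\max\{1,\beta\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

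With the block matrix $\Gamma=(s_l^kH^k)_{l,k}$, the mutual information is
$$
\mathcal I=\ln\det(I+\sigma^{-2}\Gamma\Gamma^*). \tag{2}
$$
The prediction of [3], unnormalized and written for given channel matrices, is
$$
\mathcal J=\min_{R\succ0}\Big\{\sum_k\ln\det(I+H^{k*}R^{-1}H^k)+L\,\mathrm{KL}\big(\mathcal{CN}(0,\sigma^2I)\,\|\,\mathcal{CN}(0,R)\big)\Big\}. \tag{3}
$$
The divergence equals $\ln\det(R/\sigma^2)+\sigma^2\operatorname{tr}R^{-1}-N$, so the minimum is attained. Both (2) and (3) depend on $H^k$ only through $H^kH^{k*}$. We may thus take $M_k=N$, and we assume $\|H^k\|\le1$.

A minimizer satisfies the matrix Tse–Hanly equation
$$
R=\sigma^2I+\frac1L\sum_kH^kE_kH^{k*},\qquad E_k=(I+H^{k*}R^{-1}H^k)^{-1}. \tag{4}
$$
Put $D=\sigma^2R^{-1}$ and $G_k=R^{-1/2}H^kE_k^{1/2}$. Then
$$
G_k^*G_k=I-E_k,\qquad \sum_kG_kG_k^*=L(I-D). \tag{5}
$$
Since $\sigma^2I\preceq R\preceq(\sigma^2+\beta)I$, both $D$ and $E_k$ are at least $\delta I$, where $\delta=\sigma^2/(\sigma^2+\bar\beta)$. Define
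$$
\mathcal B=\begin{pmatrix}I_L\otimes D&\Psi\\-\Psi^*&\bigoplus_kE_k\end{pmatrix},\qquad\Psi=(s_l^kG_k)_{l,k}. \tag{6}
$$
The Hermitian part of $\mathcal B$ is at least $\delta I$, so $\|\mathcal B^{-1}\|\le1/\delta$. Moreover, $\mathcal B$ is obtained from $\left(\begin{smallmatrix}\sigma^2I&\Gamma\\-\Gamma^*&I\end{smallmatrix}\right)$ by multiplying on both sides by $(I_L\otimes R^{-1/2})\oplus\bigoplus_kE_k^{1/2}$. Taking determinants gives
$$
\mathcal I-\mathcal J=\ln\det\mathcal B+L\operatorname{tr}(I-D). \tag{7}
$$

We next identify the multiplexing gains. For a tuple $V=(V_k)$ of subspaces of $\mathbb C^N$, let
$$
r(S,V)=\dim\sum_ks^k\otimes V_k,\qquad
p(V)=\min_{U\subseteq\mathbb C^N}\Big\{L\dim U+\sum_k\dim\frac{V_k+U}{U}\Big\}. \tag{8}
$$
Reducing modulo $\mathbb C^L\otimes U$ shows that $r\le p$.

The following estimate will be used twice. Let $H^k$ be fixed matrices with ranges $V_k$. Consider a sequence of positive definite matrices $T$, with eigenvalues $t_1\ge\dots\ge t_N$. Pass to a subsequence along which the eigenvectors converge to $e_1,\dots,e_N$, and put
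$$
U_i=\operatorname{span}(e_{i+1},\dots,e_N),\qquad q_k(i)=\dim\frac{V_k+U_i}{U_i},\qquad Q_i=\sum_kq_k(i).
$$
The matrix $T$ dominates $t_i$ times the projection onto its first $i$ eigenvectors. That projection converges to a projection $\Pi$ for which $H^{k*}\Pi H^k$ has rank $q_k(i)$. Hence, if $q_k(i)\ge1$, the $q_k(i)$th largest eigenvalue of $H^{k*}TH^k$ is eventually at least $ct_i$, with $c>0$ fixed. Writing $\det^+$ for the product of the nonzero eigenvalues, we obtain
$$
\sum_k\ln{\det}^+(H^{k*}TH^k)\ge\sum_{i=1}^N(Q_i-Q_{i-1})\ln t_i-O(1). \tag{9}
$$

Apply (9) to $T=R^{-1}$ along any sequence $\sigma\to0$. On a subsequence,
$$
\mathcal J\ge\sum_i\Big[(Q_i-Q_{i-1})\ln t_i+L\ln\frac1{\sigma^2t_i}\Big]-O(1).
$$
The sum is affine in the ordered variables $\ln t_i\in[-\ln(1+\beta),\ln\sigma^{-2}]$, so it is smallest at a vertex of this simplex. At a vertex it equals $[Q_j+L(N-j)]\ln\sigma^{-2}+O(1)$ for some $j$, and $Q_j+L(N-j)\ge p(V)$. Conversely, we may take $R=\sigma^2I+P_U$ in (3), where $P_U$ is the projection onto a minimizer in (8). Thus, for fixed channel matrices and $\sigma\to0$,
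$$
\mathcal I=r(S,V)\ln\sigma^{-2}+O(1),\qquad\mathcal J=p(V)\ln\sigma^{-2}+O(1). \tag{10}
$$
The actual multiplexing gain is $r$, and the predicted gain is $p$.

## III. Analysis of Sparse Spreading

We begin with a random graph. Let $\ell\ge2$ and $n\ge1$ be integers, let $b=\max\{1,K/\ell\}$ and $\eta=1/(4n)$, and suppose that
$$
d\ge100\,bn^3\ln(K+\ell),\qquad(bd)^{5n}\le\ell. \tag{11}
$$
Let $A$ be an $\ell\times K$ matrix of independent Bernoulli$(d/\ell)$ entries. We view it as a bipartite graph and write $k\sim l$ if $A_{lk}=1$. A chip is *good* if distinct nonbacktracking walks from it with at most $2n$ edges have distinct endpoints.

With probability at least $1-3/(K+\ell)-1/(10n)>0$, the following hold.

- **(G1)** $\|A-\mathbb EA\|\le d/(4n^{3/2})$.
- **(G2)** Each user has degree in $[(1-\eta)d,(1+\eta)d]$, and each chip has degree at most $2bd$.
- **(G3)** At most $\ell/n$ chips are not good.

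Indeed, the matrix Bernstein inequality [15, Theorem 1.6] gives
$$
\Pr(\|A-\mathbb EA\|\ge\tau)\le(K+\ell)\exp\Big(-\frac{\tau^2}{2bd+2\tau/3}\Big).
$$
So (G1) fails with probability at most $1/(K+\ell)$. By Chernoff's bound, (G2) fails with probability at most $2Ke^{-\eta^2d/3}+\ell e^{-bd/3}\le2/(K+\ell)$. If a chip is not good, it starts a path of $j<4n$ edges whose endpoint has a further edge to an earlier vertex. This has probability at most
$$
\sum_{j<4n}j(bd)^j\,d/\ell\le8n^2(bd)^{-n}.
$$
By Markov's inequality, (G3) fails with probability at most $8n^3(bd)^{-n}\le1/(10n)$.

We first use this graph at finite SNR. Let $\bar\beta$ stay bounded as $L\to\infty$, and take
$$
\ell=L,\qquad d=(\ln L)^2,\qquad n=\lfloor(\ln L)^{1/4}\rfloor .
$$
Then (11) holds for large $L$, and (G1)–(G3) hold with probability tending to one. Assume them, and let $|s_l^k|^2=A_{lk}/d$. Below, $o(\cdot)$ is uniform in $N$, the channel matrices and the phases of the chips.

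Put $t=\sigma^2$. The function $\mathcal J+LN\ln t$ is a minimum of affine functions of $t$. It is therefore concave, with derivative $L\operatorname{tr}R^{-1}$ almost everywhere. The $l$th diagonal block of $(tI+\Gamma\Gamma^*)^{-1}$ is $R^{-1/2}(\mathcal B^{-1})_{ll}R^{-1/2}$. Hence, almost everywhere,
$$
t\,\frac{\mathrm d}{\mathrm dt}(\mathcal I-\mathcal J)=\sum_l\operatorname{tr}\big[D\big((\mathcal B^{-1})_{ll}-I\big)\big]. \tag{12}
$$
We show that this is $o(LN)$ for fixed $t$.

Let $B_a=d^{-1}\sum_{k\sim a}G_kG_k^*$ for each chip $a$. By (5), (G1) and $\|G_k\|\le1$,
$$
\sum_a\|B_a+D-I\|_F^2\le d^{-2}\|A-\mathbb EA\|^2\sum_k\|G_kG_k^*\|_F^2=o(LN). \tag{13}
$$

Fix an integer $m\ge1$. For large $L$, the ball of radius $2m+1$ around a good chip $l$ is a tree rooted at $l$. We construct an approximation to the $l$th block column of $\mathcal B^{-1}$, with blocks $X_a$ at chips and $Y_k$ at users. Start from $X_l=I$. If user $k$ is a child of chip $a$, and chip $a'$ is a child of $k$, set
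$$
Y_k=\overline{s_a^k}\,G_k^*X_a,\qquad X_{a'}=-s_{a'}^kG_kY_k.
$$
Stop at distance $2m$, and set all remaining blocks to zero.

Multiply this column by $\mathcal B$ and subtract the $l$th block column of the identity. By (5), the nonzero blocks of the residual are as follows, where $d_k$ is the degree of user $k$.

| Vertex | Residual |
|---|---|
| the root $l$ | $B_l+D-I$ |
| chip $a\neq l$ at distance $<2m$, with parent $k$ | $(B_a+D-I-G_kG_k^*/d)X_a$ |
| user $k$ at distance $<2m$ | $\big((d_k-1)/d-1\big)G_k^*G_kY_k$ |
| chip $a$ at distance $2m$ | $(D-I)X_a$ |
| user $k$ at distance $2m+1$, with parent $a$ | $-\overline{s_a^k}\,G_k^*X_a$ |

At distance $2j$ we have $\|X_a\|\le d^{-j}$. By (G2), a given chip is at distance $2j$ from at most $(4\bar\beta d^2)^j$ roots. Summing over good roots and using (13), we get
$$
\sum\|(B_a+D-I)X_a\|_F^2=o(LN).
$$

Let $\xi_j$ be the sum of $\|X_a\|_F^2$ over good roots and chips at distance $2j$. Then $\xi_0\le LN$ and $\xi_j=O(LN)$. The children of $a$ satisfy
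$$
\sum_k\|\overline{s_a^k}\,G_k^*X_a\|_F^2\le\operatorname{tr}(X_a^*B_aX_a).
$$
Since $I-D\preceq(1-\delta)I$, the Cauchy–Schwarz inequality bounds the sum of these traces at distance $2j$ by $(1-\delta)\xi_j+o(LN)$. By (G2), it follows that $\xi_{j+1}\le(1-\delta)\xi_j+o(LN)$.

The first three rows of the table therefore have total squared norm $o(LN)$. The last two have total squared norm at most $2(1-\delta)^mLN+o(LN)$. Using $\|\mathcal B^{-1}\|\le1/\delta$, and (G3) for the remaining chips, we obtain
$$
\sum_l\|(\mathcal B^{-1})_{ll}-I\|_F^2\le2\delta^{-2}(1-\delta)^mLN+o(LN).
$$
As $m$ is arbitrary, (12) is $o(LN)$.

Both $\mathcal I$ and $\mathcal J$ vanish as $t\to\infty$. Their derivatives are at most $2\bar\beta LN/t^2$ in absolute value, because $\operatorname{tr}\Gamma\Gamma^*\le2KN$ and $I-D\preceq(\bar\beta/t)I$. Dominated convergence, along any sequence of admissible systems, now gives our first result.

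**Theorem 1.** *Let $K/L$ stay bounded as $L\to\infty$, and let $d=(\ln L)^2$. Let each chip independently have modulus $d^{-1/2}$ with probability $d/L$, and be zero otherwise. For every $\sigma_0>0$,*
$$
\sup\frac{|\mathcal I-\mathcal J|}{LN}\longrightarrow0\quad\text{in probability}.
$$
*The supremum is over all $N$, all $\sigma\ge\sigma_0$, all phases of the chips, and all channel matrices with $\|H^k\|\le1$.*

We move on to an exact rank bound for the same kind of graph, with general parameters satisfying (11). Suppose that $A$ satisfies (G1)–(G3). Let $V_k\subseteq\mathbb C^N$ have orthogonal projections $P_k$ with $\sum_kP_k=\mu I$, where $\mu\ge\ell$.

The orthogonal complement $\mathcal X$ of the signal space consists of the vectors $x=(x_l)\in(\mathbb C^N)^\ell$ such that
$$
P_k\sum_{l\sim k}x_l=0\qquad\text{for every }k. \tag{14}
$$
Now put $B_l=\sum_{k\sim l}P_k$. Let $\Pi_l$ project onto the eigenvectors of $B_l$ with eigenvalues below $(1-\eta)d$. Such eigenvalues differ from $d\mu/\ell$ by at least $\eta d\mu/\ell$. By (G1),
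$$
\sum_l\|B_l-(d\mu/\ell)I\|_F^2\le\frac{d^2}{16n^3}\,\mu N.
$$
Consequently $\sum_l\operatorname{rank}\Pi_l\le\ell^2N/(n\mu)\le\ell N/n$.

Let $\mathcal X_0\subseteq\mathcal X$ be defined by $\Pi_lx_l=0$ for all $l$, and $x_l=0$ for all chips that are not good. Its codimension in $\mathcal X$ is at most $2\ell N/n$.

For $k\sim l$, or for $k=\varnothing$ with $P_\varnothing=0$, define
$$
\Lambda_{lk}=B_l+d\,\Pi_l-P_k\succeq\big((1-\eta)d-1\big)I.
$$
For $x\in\mathcal X_0$ we have $\Lambda_{lk}x_l=\sum_{k'\sim l,\,k'\ne k}P_{k'}x_l$. Thus (14) gives
$$
x_l=\sum_{\substack{k'\sim l\\k'\ne k}}\ \sum_{\substack{l'\sim k'\\l'\ne l}}\big(-\Lambda_{lk}^{-1}P_{k'}\big)x_{l'}. \tag{15}
$$
Because $B_l-P_k\preceq\Lambda_{lk}$, the matrix coefficients $w$ in (15) satisfy
$$
\sum ww^*\preceq\big((1+\eta)d-1\big)\Lambda_{lk}^{-1}\preceq(1+1/n)I. \tag{16}
$$

Iterate (15) $j$ times, starting with $k=\varnothing$. This writes $x_l=\sum_\gamma w_\gamma x_{\operatorname{end}(\gamma)}$, where $\gamma$ ranges over the nonbacktracking walks from $l$ with $2j$ edges. Applying (16) to the last step first, we find
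$$
\sum_\gamma\|w_\gamma\|_F^2\le(1+1/n)^jN\le eN\qquad(j<n).
$$

Average these identities over $j=0,\dots,n-1$. Use the average as the $l$th block row of a matrix $W$ when $l$ is good, and use a zero row otherwise. Then $Wx=x$ on $\mathcal X_0$. All the walks from a good chip have distinct endpoints, so
$$
\dim\mathcal X_0\le\|W\|_F^2\le\ell\cdot n^{-2}\cdot n\cdot eN=e\ell N/n.
$$
Since $e+2<5$, we have proved the following.

**Lemma 1.** *Under (11), there is an $\ell\times K$ matrix $A$ such that $r(A,V)\ge(1-5/n)\ell N$ for every $N$ and every tuple $V$ with $\sum_kP_k=\mu I$, $\mu\ge\ell$.*

## IV. Analysis of Generic Spreading

We call $S$ *generic* if its entries are algebraically independent over $\mathbb Q$. Independent atomless chips are almost surely generic, since each of the countably many nonzero integer polynomials vanishes with probability zero.

Our plan is to move a generic $S$, together with a badly aligned tuple $V$, to the matrix $A$ of Lemma 1. An arbitrary limit of tuples may have a much smaller value of $p$. We prevent this by a change of basis at the receive antennas.

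The *slope* of $V$ is $\mu=N^{-1}\sum_k\dim V_k$. The tuple is *stable* if
$$
\sum_k\dim(V_k\cap U)<\mu\dim U\qquad\text{for all }0\ne U\subsetneq\mathbb C^N.
$$
Let $V$ be stable, and let the columns of $H^k$ be a basis of $V_k$. Consider
$$
f(T)=\sum_k\ln\det(H^{k*}TH^k),\qquad T\succ0,\quad\det T=1.
$$
Stability gives $Q_j>\mu j$ for $0<j<N$ in (9), and $Q_N=\mu N$. Summation by parts turns (9) into
$$
f(T)\ge\sum_{j<N}(Q_j-\mu j)\ln(t_j/t_{j+1})-O(1).
$$
Thus $f$ tends to infinity as $T$ leaves compact sets, and it has a minimizer. At the minimizer, $\sum_kH^k(H^{k*}TH^k)^{-1}H^{k*}$ is a multiple of $T^{-1}$. Equivalently, the projections onto the subspaces $T^{1/2}V_k$ sum to a multiple of $I$, which is $\mu I$ by taking traces. We call such a tuple *balanced*. Replacing $V$ by $T^{1/2}V$ does not change $r(S,V)$.

Now let $S'$ be a generic $\ell\times K$ matrix. Let $V$ be stable with slope $\mu\ge\ell$, and suppose that (11) holds for some $d$ and $n$. Put $r_0=r(S',V)$. Let $\mathcal Z$ be the set of complex $\ell\times K$ matrices for which some stable tuple, with the same $N$ and the same dimensions as $V$, has $r\le r_0$.

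Representing subspaces by bases and ranks by minors, we can define $\mathcal Z$ by a first-order formula in the language of rings. Quantifier elimination for algebraically closed fields [16, Theorem 3.2.2] says that such a set is a finite union of sets
$$
\{f_1=\dots=f_a=0,\ g\ne0\},
$$
where the polynomials have integer coefficients. One of these sets contains $S'$. By genericity its polynomials $f_i$ vanish identically, while $g$ does not. Hence $\mathcal Z$ is dense in $\mathbb C^{\ell\times K}$.

Choose matrices in $\mathcal Z$ converging to $A$, together with corresponding stable tuples, which we may take to be balanced. The Grassmannians are compact, so a subsequence of these tuples converges to a balanced tuple $V^0$ of slope $\mu$. Rank cannot increase in the limit. Lemma 1 therefore gives
$$
r(S',V)=r_0\ge r(A,V^0)\ge(1-5/n)\ell N. \tag{17}
$$

We next choose the parameters. Let $S$ be a generic $L\times K$ matrix with $L\ge3$, and put
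$$
\lambda=3\bar\beta\ln L,\qquad n=\Big\lfloor\frac{\ln L}{31\ln\lambda}\Big\rfloor,\qquad\varepsilon=\frac{400\ln\lambda}{\ln L}. \tag{18}
$$
If $n=0$, then $\varepsilon>1$ and the bound $p-r\le\varepsilon LN$ is trivial. Assume that $n\ge1$, so that $6/n\le\varepsilon$.

For a stable tuple of slope $\mu$, set $\ell=\lfloor\min\{L,\mu\}\rfloor\le K$. If $\ell\ge L/n$, take $d=100bn^3\ln(K+\ell)$. We have $b\le\bar\beta n$, $n\le\ln L$ and $\ln(K+\ell)\le\lambda$. Hence
$$
bd\le300\bar\beta^3(\ln L)^6\le\lambda^6,\qquad n(bd)^{5n}\le\lambda^{31n}\le L,
$$
and (11) holds. Applying (17) to the first $\ell$ rows of $S$ yields
$$
r(S,V)\ge N\min\{L,\mu\}-6LN/n. \tag{19}
$$
If $\ell<L/n$, then (19) holds because its right-hand side is negative.

A general tuple is reduced to stable ones by a Harder–Narasimhan type filtration. Among the nonzero subspaces maximizing $\sum_k\dim(V_k\cap U)/\dim U$, choose $U_1$ of least dimension. The tuple $(V_k\cap U_1)$ is stable in $U_1$. Repeating this in the quotient produces
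$$
0=U_0\subset U_1\subset\dots\subset U_h=\mathbb C^N.
$$
The images of $V_k\cap U_i$ in $U_i/U_{i-1}$ form a stable tuple $V^{(i)}$. Write $N_i=\dim(U_i/U_{i-1})$, and let $\mu_i$ be the slope of $V^{(i)}$. The maximal choice at each step gives $\mu_1\ge\dots\ge\mu_h$.

Block triangularity gives $r(S,V)\ge\sum_ir(S,V^{(i)})$. In (8), take $U=U_j$, where $j$ is the number of slopes exceeding $L$. This gives $p(V)\le\sum_iN_i\min\{L,\mu_i\}$. Summing (19), we obtain
$$
p(V)-r(S,V)\le\varepsilon LN. \tag{20}
$$

It remains to allow the precoders to depend on the SNR as well. Fix $N$. The set of all $(D,E_k,G_k)$ satisfying (5) with $D,E_k\succeq0$ is compact. We claim that $\dim\ker\mathcal B\le2\varepsilon LN$ throughout this set.

If $\mathcal B(x,v)=0$, the Hermitian part of $\mathcal B$ shows that $Dx_l=0$ and $E_kv_k=0$ for all $l,k$. Then also $\Psi v=0$ and $\Psi^*x=0$. We bound the two components separately.

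- The matrix $G_k$ maps $\ker E_k$ isometrically onto a subspace $V_k$, and $\sum_kP_k\preceq\sum_kG_kG_k^*\preceq LI$. Since $\dim(V_k\cap U)\le\operatorname{tr}(P_kP_U)$, we get $p(V)=\sum_k\dim V_k$. The possible vectors $v$ thus form a space of dimension $p(V)-r(S,V)\le\varepsilon LN$.

- Let $\Pi$ project onto $\ker D$, and let $V'_k\subseteq\ker D$ be the range of $\Pi G_k$. Its projection dominates $\Pi G_kG_k^*\Pi$, so $\sum_kP'_k\succeq L\Pi$. For $U\subseteq\ker D$ we have $\dim((V'_k+U)/U)\ge\operatorname{tr}((\Pi-P_U)P'_k)$. Hence $p(V')=L\dim\ker D$. The possible vectors $x$ are orthogonal to every $s^k\otimes V'_k$, so (20) bounds their dimension by $\varepsilon LN$.

This proves the claim. By compactness, all singular values of $\mathcal B$ are bounded above, and all but the smallest $\lfloor2\varepsilon LN\rfloor$ are bounded away from zero. These bounds depend only on $S$ and $N$. When $\mathcal B$ comes from (4) with $\sigma\le1$, the remaining singular values are at least $\delta\ge\sigma^2/(1+\bar\beta)$. Substituting into (7), we arrive at the main result.

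**Theorem 2.** *Let $L\ge3$, let $S$ be generic, and let $\varepsilon=400\ln(3\bar\beta\ln L)/\ln L$.*

*(a) For every $N$ and all subspaces $V_1,\dots,V_K\subseteq\mathbb C^N$,*
$$
p(V)-\varepsilon LN\le r(S,V)\le p(V).
$$

*(b) For every $N$ there is a constant $C(S,N)$ such that, for all $\|H^k\|\le1$ and $0<\sigma\le1$,*
$$
-2\varepsilon LN\ln\sigma^{-2}-C(S,N)\le\mathcal I-\mathcal J\le C(S,N).
$$

The coefficient $\varepsilon$ does not depend on $N$, and it tends to zero whenever $K\le L^{1+o(1)}$. We have not optimized the constant 400.

Part (b) extends to any fixed independent inputs with zero mean, identity covariance and finite differential entropy. In that case the log-determinants in (2) and in the first term of (3) are replaced by the corresponding mutual informations. By data processing, each of $\mathcal I$ and $\mathcal J$ then decreases by at most $\sum_k\mathrm{KL}(P_{x^k}\|\mathcal{CN}(0,I))$, which is absorbed into the constant.

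## V. Evaluation of Examples

We first show that signature-dependent precoding does cause some loss. Let $S$ be generic, let $N=\lfloor\sqrt L\rfloor\ge2$, and suppose that $K\ge L+N$. Only the first $L+N$ users transmit. A basis for the kernel of their signature matrix gives vectors $u_k\in\mathbb C^N$ with $\sum_ks^k\otimes u_k=0$. Any $N$ of these vectors are independent, because any $L$ signatures are.

Take $V_k=\{v:u_k^Tv=0\}$. A subspace $U$ of dimension $j\ge1$ lies in at most $N-j$ of these hyperplanes. Therefore
$$
\sum_k\dim(V_k\cap U)\le(L+N)(j-1)+N-j\le Lj,
$$
and $p(V)=\sum_k\dim V_k$. On the other hand, every skew-symmetric matrix $X$ gives vectors $Xu_k\in V_k$ with $\sum_ks^k\otimes Xu_k=0$. These relations depend injectively on $X$, so
$$
p(V)-r(S,V)\ge\frac{N(N-1)}2=\frac{\lfloor\sqrt L\rfloor-1}{2L}\,LN.
$$
At any fixed load $\beta>1$, the worst relative loss is thus between orders $L^{-1/2}$ and $\ln\ln L/\ln L$.

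Some restriction on the load is necessary. Let $S$ be generic with $K\ge L^2$, and take $N=L$ and $V_k=\mathbb Cs^k$. A proper subspace of dimension $j$ contains at most $j$ signatures, so $p(V)=L^2$. All the vectors $s^k\otimes s^k$ are symmetric tensors, so $r(S,V)\le L(L+1)/2$.

Genericity cannot be replaced by the usual criteria for signature design. Let $K=LN$ with $N\ge2$, let $\omega=e^{2\pi i/K}$, and take
$$
s^k=L^{-1/2}(\omega^{kl})_{0\le l<L},\qquad V_k=\mathbb C\,(\omega^{kj})_{0\le j<N}.
$$
These harmonic sequences meet the Welch bound with equality, and any $L$ of them are independent. The same count as above gives $p(V)=LN$. However, the $(l,j)$ entry of a received signal depends only on $l+j$, so $r(S,V)\le L+N-1$. Two receive antennas already suffice to remove almost half of the predicted gain.

## VI. Conclusion

We studied the decoupling formula for a Gaussian-input MIMO-CDMA channel whose channel matrices may depend on all the spreading sequences. At bounded load, no number of antennas lets the users reduce the multiplexing gain of generic sequences below the prediction by a fixed fraction of $LN$ in the many-user limit. For sparse random sequences and bounded channel matrices, the formula itself holds uniformly at every SNR.

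We have not determined the exact order of the worst loss. Theorem 2 does not cover binary chips, and it gives no bound uniform in $N$ at a fixed SNR. Neither theorem determines the spectral efficiency for discrete constellations such as QPSK.
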